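# Polynomial-Time Learning Is Hard in Tallying Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *tallying bandits*, in which the mean reward of each of $K$ arms depends on how often that arm was played in the last $m$ rounds, and the learner competes with the best sequence of $T$ actions. Square-root regret is known to be attainable, but whether a polynomial-time learner can attain it has been open. We show that it cannot unless $\mathsf{NP}\subseteq\mathsf{BPP}$. More precisely, a polynomial-time learner with regret $\mathrm{poly}(m,K)\,T^{1-\alpha}$ for some $\alpha>0$ exists if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$. Hardness persists when rewards never increase with the tally, which is the *congested bandit* model. For that model we complement the lower bound with a learner that has regret $\varepsilon T+\widetilde{\mathcal O}(m^2K/\varepsilon^2)$ and runs in polynomial time for every fixed $\varepsilon$. Without computational limits, the minimax regret of tallying bandits at long horizons is $\Theta(\sqrt{mKT})$.

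## 1 Introduction

The value of an action often depends on how heavily it was used in the recent past. Listeners tire of a genre, and roads fill with the traffic sent along them. Tallying bandits (Malik et al., 2022) describe such effects with a single count. Playing arm $x_t$ in round $t$ yields mean reward

$$
h_{x_t}\big(\#\{s\in(t-m,t]:x_s=x_t\}\big),
$$

where $h_1,\dots,h_K$ are unknown functions.

The model has only $mK$ parameters, but exponentially many histories. Malik et al. proved a regret bound of $\widetilde{\mathcal O}(mK\sqrt T)$ and a lower bound of order $\sqrt{mKT}$. Their algorithm searches exponentially many periodic sequences, and they left open whether square-root regret can be obtained efficiently.

There are reasons to expect that it can. All arms share one window length, no arm affects another's reward, and the order of plays within a window is irrelevant. The best sequence of period $m$ is the solution of a small knapsack problem. We show that the answer is nevertheless negative.

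The paper develops three properties of the model. *Reachability* means that any history can be overwritten in $m$ rounds, which makes learning statistically easy. *Rigidity* means that a nonincreasing reward function can prescribe an arbitrary set of exact return times for its arm, which makes planning hard. *Coarsening* shows that, for nonincreasing rewards, exact timing is worth only a small amount per round.

These properties give the following results.

**(i)** A polynomial-time learner with regret $\mathrm{poly}(m,K)\,T^{1-\alpha}$ exists if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$, even for nonincreasing rewards (Theorem 5.3). This is our main result.

**(ii)** For nonincreasing rewards, any fixed average regret $\varepsilon>0$ is attainable with polynomial time and polynomially many rounds (Theorem 6.2).

**(iii)** The minimax regret at long horizons is $\Theta(\sqrt{mKT})$, with no logarithmic factor (Theorem 4.2).

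## 2 Related Work

| Result | Rewards | Regret | Computation |
|---|---|---|---|
| Malik et al. (2022) | arbitrary | $\widetilde{\mathcal O}(mK\sqrt T)$ | exponential |
| Awasthi et al. (2022) | nonincreasing | $\widetilde{\mathcal O}(\sqrt{mKT})$ for large $T$ | exponential in $m$ |
| Theorem 4.2 | arbitrary | $\mathcal O(\sqrt{mKT})$ for large $T$ | exponential in $m$ |
| **Theorem 5.3** | nonincreasing | $\mathrm{poly}(m,K)\,T^{1-\alpha}$ | not polynomial unless $\mathsf{NP}\subseteq\mathsf{BPP}$ |
| Theorem 6.2 | nonincreasing | $\varepsilon T+\widetilde{\mathcal O}(m^2K/\varepsilon^2)$ | polynomial for fixed $\varepsilon$ |

*Table 1: Guarantees against the best action sequence.*

**Tallying and congested bandits.** Our benchmark is the strongest form of policy regret (Arora et al., 2012). Awasthi et al. (2022) study nonincreasing rewards and plan over the full history graph. Malik et al. (2023) obtain an efficient algorithm for a weighted model by assuming that repeating a single arm is optimal.

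**Bandits with memory.** Linear models with window-dependent rewards are studied by Clerici et al. (2023), Ann et al. (2026), and Liu and Jia (2026). Ann et al. also raise the question of efficient optimization oracles. For linear bandits with window constraints, Hosseini et al. (2026) plan optimistically over the remaining horizon and charge each update to the diameter of the history space. Section 4 uses their technique.

**Hardness of planning.** Hardness is known for blocking bandits (Basu et al., 2019), last-switch-dependent bandits (Laforgue et al., 2022), and recurrent scheduling (Kleinberg and Mishra, 2026). Those reductions assign a different delay to each arm, which a tally over a common window does not directly allow. A regret lower bound also needs an inverse-polynomial gap in average reward, which exact hardness alone does not supply. Kane et al. (2022) prove a computational-statistical gap for reinforcement learning with linear value functions.

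**Approximate planning.** When rewards depend on the time since the last play, Kleinberg and Immorlica (2018) give an approximation scheme for concave payoffs, and Papadigenopoulos et al. (2022) give a $(1-1/e)$-approximation for monotone payoffs. In these models an arm's state is one integer. In a tallying bandit, even one arm has exponentially many states.

## 3 Problem Formulation

Let $K\ge2$ and $m\ge1$, and let $h_i:[m]\to[0,1]$ for $i\in[K]$. For a sequence $x_{1:T}\in[K]^T$, the *tally* of arm $i$ is

$$
n_i(t):=\#\{s\ge1:\ t-m<s\le t,\ x_s=i\}.
$$

Round $t$ visits the *cell* $e_t=(x_t,n_{x_t}(t))$, and we write $h(i,c)=h_i(c)$. The learner observes an independent Bernoulli reward with mean $h(e_t)$. Other rewards in $[0,1]$ reduce to this case by random rounding. Define

$$
V(x_{1:T}):=\sum_{t=1}^Th(e_t),\qquad
\mathrm{OPT}_T:=\max_{x_{1:T}}V(x_{1:T}),\qquad
\mathrm{Reg}(T):=\mathrm{OPT}_T-\mathbb E\,V(x_{1:T}).
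$$

An instance is *congested* if every $h_i$ is nonincreasing. A learner is *efficient* if it is a randomized algorithm that, given $(m,K,T)$, runs in total time $\mathrm{poly}(m,K,T)$.

## 4 Reachability: Learning without Computational Limits

We begin with the statistical rate. The following fact is immediate from the definition of a tally.

**Lemma 4.1.** *The cells visited during a block of actions depend on the actions preceding the block only in its first $m-1$ rounds.*

Let $\rho=T/(mK)$ and $b_n=\sqrt{\max\{0,\ln(\rho/n)\}/n}$. An unvisited cell has index $U(e)=1$. A visited cell has index

$$
U(e)=\min\{1,\widehat\mu_{e,n}+b_n\},
$$

where $n$ is the largest power of two not exceeding its visit count, and $\widehat\mu_{e,n}$ is the mean of its first $n$ rewards.

At the start of an episode, the learner computes a continuation up to round $T$ with maximal total index. It follows this continuation until some visit count becomes a power of two, and then starts a new episode.

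**Theorem 4.2.** *This learner satisfies*

$$
\mathrm{Reg}(T)=\mathcal O\Big(\sqrt{mKT}+m^2K\log\big(2+\tfrac{T}{mK}\big)\Big).
$$

*For $T\ge12m^3K\log_2^2(2m)$, the minimax regret is $\Theta(\sqrt{mKT})$.*

Appendix B contains the proof. It combines the planning argument of Hosseini et al. (2026) with count doubling (Jaksch et al., 2010) and the index of Audibert and Bubeck (2009). Relative to Awasthi et al. (2022), it removes monotonicity and the logarithm in the leading term.

## 5 Rigidity: Hardness under a Common Window

### 5.1 Prescribing Return Times

Fix integers $J\ge3$, $\ell=J^2$ and $m\ge8\ell$, and a set $G\subseteq[J]$. For $j\ge0$, define

$$
F(j):=\max\Big\{\frac{g(g+1)}2:\ g\in G\cup\{0\},\ g\le j\Big\},\qquad
\psi(j):=\sum_{k=1}^{\min\{j,J\}}\frac{F(k)-F(k-1)}{\ell-k}.
$$

The function $\psi$ is nondecreasing, and $0\le\psi\le F(J)/(\ell-J)\le1$. Hence

$$
f_G(c):=\begin{cases}m+(\ell-c)+\psi(\ell-c),&1\le c\le\ell,\\[2pt]0,&\ell<c\le m,\end{cases}
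$$

is nonincreasing and takes values in $[0,2m]$.

**Definition 5.1.** A *rod* is a set of $\ell$ consecutive rounds in which the same arm is played.

An arm with rewards $f_G$ earns at most $\ell$ per round in the long run. It attains this rate by repeating a pattern of $\ell$ plays with period $m$, or by playing rods whose starting times differ by elements of $m+(G\cup\{0\})$. Appendix C.1 shows that every other behavior incurs a quantifiable loss.

### 5.2 From Exact Cover to Regret

We choose $m$ to be one less than the total length of one rod per arm, so that the arms cannot all have period $m$. We then choose the return times so that every arm can attain its optimal rate only if a given set system has an exact cover.

In Exact Cover by 3-Sets (X3C), the input is a family of triples $S_1,\dots,S_r\subseteq[3q]$, and the question is whether $q$ of them partition $[3q]$. This problem is NP-complete (Garey and Johnson, 1979).

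**Theorem 5.2.** *An X3C instance can be mapped in polynomial time to a congested instance with $K\le m=\mathcal O(qr^2)$ and the following properties. Let $v=(m+1)/(2m)$ and $\gamma=1/(12m^5)$. For every $T$:*

1. *If an exact cover exists, then $\mathrm{OPT}_T\ge v(T-2m)$.*
2. *Otherwise, $\mathrm{OPT}_T\le(v-\gamma)(T+m)$.*

The gap grows linearly in $T$, so a learner with small regret must detect it after polynomially many rounds.

**Theorem 5.3.** *The following statements are equivalent.*

1. $\mathsf{NP}\subseteq\mathsf{BPP}$.
2. *An efficient learner attains the upper bound of Theorem 4.2 on every instance.*
3. *For some constants $C,\alpha>0$, an efficient learner satisfies $\mathrm{Reg}(T)\le(mK)^CT^{1-\alpha}$ on every congested instance.*

Both theorems are proved in Appendix C. The implication from (3) to (1) holds even if the learner is given $h$.

## 6 Coarsening: Learning to a Fixed Accuracy

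For congested instances, spreading plays out in time never lowers their rewards. After a slight stretch, it therefore suffices to know how often each arm is played in each of a constant number of blocks. Stretching requires a spare arm, so we use a different dynamic program when $K$ is small.

**Lemma 6.1.** *Let $L\ge2$ be an integer and let $H=Lm$. Given $h$, an optimal sequence of length $H$ can be computed with $(mK)^{\mathcal O(KL)}$ arithmetic operations. If the instance is congested, a sequence of length $H$ and value at least $\mathrm{OPT}_H-6m$ can be computed with $(mK)^{\mathcal O(L^2)}$ operations.*

**Theorem 6.2.** *For every $\varepsilon\in(0,1)$, there is a learner with running time $T(mK)^{\mathcal O(1/\varepsilon^2)}$ that satisfies*

$$
\mathrm{Reg}(T)\le\varepsilon T+\mathcal O\Big(\frac{m^2K}{\varepsilon^2}\log\frac{mK}{\varepsilon}\Big)
$$

*on every congested instance. For arbitrary instances, the same regret is attainable in time $T(mK)^{\mathcal O(K/\varepsilon)}$.*

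See Appendix D for the proofs.

## 7 Conclusion

Tallying bandits separate statistical from computational efficiency. Average regret $\varepsilon$ is attainable in $\mathrm{poly}(m,K,1/\varepsilon)$ rounds, but not in $\mathrm{poly}(m,K,1/\varepsilon)$ time unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The separation already holds for congested bandits, where every fixed accuracy is attainable in polynomial time.

# Supplementary Materials

## A Limitations

The reduction lets both $m$ and $K$ grow, so it does not decide whether square-root regret is efficiently attainable for fixed $K$. For nonmonotone rewards and unbounded $K$, we do not know whether every fixed accuracy is attainable in polynomial time. We also do not determine the minimax regret at horizons shorter than those in Theorem 4.2.

## B Proofs for Section 4: Reachability

**Upper bound.** Write $d=mK$. If $T<d$, the regret is at most $T\le\sqrt{dT}$, so assume $\rho\ge1$. A cell visited $n$ times ends at most $\log_2(1+2n)$ episodes. By concavity, there are at most $M=1+d\log_2(1+2\rho)$ episodes.

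Fix an optimal sequence, with cells $e_t^\star$, and let $U_t$ be the index in force in round $t$. Consider an episode occupying the interval $I$. In its planned continuation, replace the actions on $I$ by those of the optimal sequence.

By Lemma 4.1, the modified continuation visits $e_t^\star$ on $I$ and the originally planned cells after $I$, except in at most $2m$ rounds. Optimality of the plan therefore gives

$$
\sum_{t\in I}U_t(e_t^\star)\le\sum_{t\in I}U_t(e_t)+2m.
$$

Summing over episodes,

$$
\mathrm{Reg}(T)\le2mM+\mathbb E\sum_t\big(h(e_t^\star)-U_t(e_t^\star)\big)+\mathbb E\sum_t\big(U_t(e_t)-h(e_t)\big).\tag{1}
$$

Draw each cell's rewards in advance. Integrating Hoeffding's inequality gives, for $z\ge0$ and either sign,

$$
\mathbb E\big[\pm(\widehat\mu_{e,n}-h(e))-z\big]_+\le n^{-1/2}e^{-2nz^2}.
$$

Below, $n$ ranges over powers of two. The cells $e_t^\star$ are deterministic, so the first expectation in (1) is at most

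$$
T\sum_n n^{-1/2}\min\{1,(n/\rho)^2\}=\mathcal O(T/\sqrt\rho).
$$

For the second expectation, each cell is visited at most once with no samples, and at most $n$ times while its index uses $n$ samples. In the latter case,

$$
U_t(e)-h(e)\le\rho^{-1/2}+\big[\widehat\mu_{e,n}-h(e)+b_n-\rho^{-1/2}\big]_+.
$$

The second expectation is therefore at most

$$
d+\frac T{\sqrt\rho}+d\sum_{n\le\rho}\sqrt n\Big(1+\sqrt{\ln(\rho/n)}\Big)+d\sum_{n>\rho}\sqrt n\,e^{-2n/\rho}=\mathcal O(\sqrt{dT}).
$$

This proves the upper bound. When $\rho\ge m^2\log_2^2(2m)$, we also have $mM=\mathcal O(\sqrt{dT})$.

**Lower bound.** The rate is due to Malik et al. (2022). We include the standard argument to verify the stated range of $T$.

There are $D=K\lceil m/2\rceil\ge2$ cells $(i,c)$ with $c>m/2$, and their average tally is at least $3m/4$. For each such cell $e$, consider the instance with mean $1/2+\Delta$ at $e$ and mean $1/2$ elsewhere, where $\Delta=\frac1{16}\sqrt{D/(2T)}$. Repeating a word of length $m$ with $c$ copies of arm $i$ visits $e$ at least $(c/m)(T-2m)$ times.

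Let $N_e$ count the learner's visits to $e$. The divergence from the instance with all means $1/2$ to instance $e$ is at most $4\Delta^2\mathbb E_0N_e$. Pinsker's and Jensen's inequalities give

$$
\frac1D\sum_e\mathbb E_eN_e\le\frac TD+T\Delta\sqrt{2T/D}\le\frac{9T}{16}.
$$

Since $T\ge12m$, we have $\frac34(T-2m)\ge5T/8$. The average regret is thus at least $\Delta T/16=\Omega(\sqrt{mKT})$. ∎

## C Proofs for Section 5: Rigidity

### C.1 A Single Arm

In this subsection, rewards are given by the unnormalized function $f_G$. Comparing consecutive differences shows that

$$
(\ell-j)\psi(j)+\sum_{k=0}^{j-1}\psi(k)=F(j),\qquad0\le j\le\ell.\tag{2}
$$

Moreover,

$$
\psi(g)\ge\psi(g)-\psi(g-1)\ge1/\ell,\qquad g\in G.\tag{3}
$$

**Lemma C.1.** *Suppose an arm plays rods starting at $s$ and $s+m+g$, where $g\in G$, and has no play between them. The second rod earns exactly $\ell(m+g)$.*

*Proof.* Its $k$th play has tally $\max\{k,\ell-g\}$. Thus $\ell-c$ equals $g$ for the first $\ell-g$ plays and then takes the values $g-1,\dots,0$. By (2), the reward is

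$$
\ell m+(\ell-g)g+\frac{g(g-1)}2+\frac{g(g+1)}2=\ell(m+g).\qquad∎
$$

Now fix a set of plays in $\mathbb Z$ with period $P>m$, whose tally satisfies $n(t)\le\ell$ for all $t$. Define the *deficit* $\delta(t)=\ell-n(t)$. It obeys

$$
\delta(t)-\delta(t-1)=\mathbf 1\{\text{play at }t-m\}-\mathbf 1\{\text{play at }t\}.\tag{4}
$$

An *excursion* is a maximal run of rounds with $\delta>0$, together with the round that follows it. Excursions are disjoint. Outside them, (4) shows that the arm plays at $t$ exactly when it played at $t-m$.

An excursion starting at $t_0$ is *tight* if both of the following hold.

- The plays in $[t_0-m,t_0)$ form a rod starting at $t_0-m$.
- For some $g\in G$, the excursion consists of $g$ rounds without a play, followed by a rod.

A tight excursion has length at most $J+\ell\le m$. A round is *defective* if it lies in an excursion that is not tight. If $\delta$ never vanishes, we regard each period as one excursion and every round as defective.

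**Lemma C.2.** *If there are $D$ defective rounds per period, the reward per period is at most $\ell P-D/(\ell m)$.*

*Proof.* Each play lies in $m$ windows. Summing over a period therefore gives $m\cdot\#\{\text{plays}\}=\ell P-\sum_t\delta(t)$. A play earns $m+\delta(t)+\psi(\delta(t))$, so

$$
\ell P-\text{reward}=\sum_{t\text{ not a play}}\delta(t)-\sum_{t\text{ a play}}\psi(\delta(t)).\tag{5}
$$

Rounds outside excursions contribute zero. Consider an excursion of length $\lambda$, and call its contribution to (5) its *loss*. Every round of the excursion without a play has $\delta\ge1$.

If $\lambda>m$, the excursion contains at most $\ell\lceil\lambda/m\rceil\le\lambda/4$ plays. Since $\psi\le1$, its loss is at least $\lambda/2$.

Suppose $\lambda\le m$, and let $j$ be its maximal deficit. For each $k=1,\dots,j$, mark the first round with $\delta=k$. By (4), these rounds have no play. For each $k=0,\dots,j-1$, mark a round in which $\delta$ falls from $k+1$ to $k$. These rounds are plays.

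The excursion has at most $\ell$ plays, so at most $\ell-j$ of them are unmarked, and each unmarked play has $\psi(\delta)\le\psi(j)$. By (2), the loss is at least

$$
\frac{j(j+1)}2-F(j)\ge0.
$$

If $j\notin G$, this is at least $1$. If $j\in G$, then (3) shows that the loss is at least $1/\ell$ unless all of the following hold:

- every round without a play is marked;
- there are exactly $\ell$ plays;
- every unmarked play has deficit $j$.

In that case $\delta$ rises exactly $j$ times, and all rises precede all falls. The excursion thus consists of $j$ rises, then $\ell-j$ plays at constant deficit, then $j$ falls. By (4), each of its first $\ell$ rounds occurs $m$ rounds after a play. These earlier plays form a rod, and $n\le\ell$ excludes any other play in the preceding window. The excursion is therefore tight.

We have shown that all losses are nonnegative, and that an excursion that is not tight has loss at least $\lambda/(\ell m)$. Summing proves the claim. ∎

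**Lemma C.3.** *Suppose the arm plays a rod starting at $s$, and no round of $[s+m,s+m+\ell)$ is defective. Then its next $\ell$ plays form a rod starting at $s+m+g$ for some $g\in G\cup\{0\}$.*

*Proof.* Since $n\le\ell$, there is no play in $[s+\ell,s+m)$, and $\delta(s+m-1)=0$. If the arm plays throughout $[s+m,s+m+\ell)$, take $g=0$.

Otherwise, let $t_0$ be the first round of that interval without a play. By (4), an excursion starts at $t_0$, and it is tight by assumption. Hence a rod starts at $t_0-m\in[s,s+\ell)$. There is no play at $s+\ell$, so $t_0-m=s$. Tightness now gives the next rod. ∎

### C.2 Proof of Theorem 5.2

We may assume $q\ge3$ and $r\ge1$. The instance has an *element arm* for each $u\in[3q]$, a *pacer* labeled $0$, and an *idle arm* whose reward is always zero. The $N=3q+1$ non-idle arms are called *active*. Set

$$
J=16r+1,\qquad\ell=J^2,\qquad m=N\ell-1,\qquad B_c=12r+4c\quad(c\in[r]).
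$$

Define the step sets

$$
X_0=\{6r,\dots,8r+1\},\qquad
X_u=\{1\}\cup\big\{B_c-1+\mathbf 1\{u\in S_c\}:c\in[r]\big\}.
$$

Active arm $i$ has reward function $h_i=f_{G_i}/(2m)$, where $G_i=X_i+1\subseteq[J]$. The instance is congested and satisfies $m\ge8\ell$.

A return time in $m+G_i$ has the form $N\ell+x$ with $x\in X_i$. It has room for one rod of every active arm and exactly $x$ idle rounds.

Call an integer vector $(y_1,\dots,y_{3q})$ *flat* if

$$
y_1\le y_2\le\dots\le y_{3q}\le y_1+1.
$$

A flat vector is determined by the sum of its coordinates.

**Lemma C.4.** *If an exact cover exists, there is a schedule on $\mathbb Z$ in which every active arm $i$ plays only rods, with consecutive starting times differing by elements of $m+G_i$.*

*Proof.* Let $(c(\tau))_{\tau\in\mathbb Z}$ cycle through the $q$ triples of the cover. Relabel the elements so that $S_{c(0)}$ has the three largest labels, $S_{c(1)}$ has the next three, and so on. For element arms, define $y_u:\mathbb Z\to\mathbb Z$ by $y_u(0)=0$ and

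$$
y_u(2\tau+1)=y_u(2\tau)+1,\qquad
y_u(2\tau+2)=y_u(2\tau)+B_{c(\tau)}+\mathbf 1\{u\in S_{c(\tau)}\}.
$$

All steps of $y_u$ lie in $X_u$. The labeling ensures that $(y_1(p),\dots,y_{3q}(p))$ is flat for every $p$.

For the pacer, set $y_0(2\tau+1)=y_{3q}(2\tau)$. Consecutive values at odd arguments differ by a number in $[12r+4,16r+1]$. We can therefore choose the values at even arguments so that all steps lie in $X_0$.

Flatness gives $y_0(2\tau+1)\le y_1(2\tau+1)$. Since pacer steps are at least $6$, we also have

$$
y_{3q}(2\tau+1)\le y_0(2\tau+2)\le y_1(2\tau+2).
$$

Thus, for every $p$,

$$
y_0(p)\le y_1(p)\le\dots\le y_{3q}(p)\le y_0(p+1).\tag{6}
$$

Start the $p$th rod of arm $i$ at time $(pN+i)\ell+y_i(p)$, and play the idle arm in all remaining rounds. The rods are disjoint by (6), and the return times lie in $N\ell+X_i=m+G_i$. ∎

**Lemma C.5.** *Consider a periodic schedule in which all active tallies are at most $\ell$. If some $3Nm^2$ consecutive rounds contain no round that is defective for an active arm, then an exact cover exists.*

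*Proof.* Shift time so that these rounds are $[1,3Nm^2]$, and let $I=[1,2Nm^2]$.

*Step 1: every active arm plays rods.* The active tallies sum to at most $m<N\ell$. Each round of $I$ therefore lies in an excursion of some active arm. These excursions are tight and have length at most $m$. Hence some arm $i$ has at least $2m$ excursions meeting $I$, of which at least $m+1$ lie inside $I$.

The first of these ends with a rod. By Lemma C.3, each later rod is shifted modulo $m$ by an amount in $[0,J]$, and each later excursion gives a positive shift. The total shift within $I$ is at least $m$. Since $J<\ell$, the plays of arm $i$ in $I$ meet every residue class modulo $m$.

An active arm with no excursion meeting $I$ would play in every round of $I$ belonging to some residue class. It would collide with arm $i$. Thus every active arm has a tight excursion meeting $I$.

By Lemma C.3, throughout $[2Nm^2+m,\,3Nm^2-2m]$ each active arm $i$ plays only rods, with return times in $m+(G_i\cup\{0\})$. This interval contains more than $2q+10$ rods of each active arm.

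*Step 2: the cyclic order is fixed.* Two rods of one arm cannot lie between consecutive rods of another. Otherwise, the latter arm would have a return time of at least $m+2\ell>m+J$. Hence the rods of any two arms alternate.

It follows that each element arm has exactly one rod between consecutive pacer rods, and that these rods always occur in the same order. Relabel the elements in that order. A *pass* runs from the start of one pacer rod to the start of the next. Number consecutive passes $p=0,\dots,2q+6$.

Let $y_i(p)$ count the idle rounds from the start of pass $0$ to the rod of arm $i$ in pass $p$. Then (6) holds. Each step $y_i(p+1)-y_i(p)$ is a return time minus $N\ell$, so it lies in $X_i\cup\{-1\}$. It is nonnegative, and therefore lies in $X_i$.

*Step 3: the element arms are synchronized.* Call a step of an element arm *short* if it equals $1$, and *long* otherwise. Long steps are at least $12r+3$. By (6),

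$$
6r\le y_0(p+2)-y_0(p+1)\le y_u(p+2)-y_u(p)\le y_0(p+3)-y_0(p)\le24r+3.
$$

Two consecutive steps can thus be neither both short nor both long. Moreover, if $u$ takes a short step from $p$ to $p+1$, then (6) gives

$$
y_0(p+1)-1\le y_u(p)\le y_0(p+1)\le y_u(p+1)\le y_0(p+1)+1.\tag{7}
$$

Suppose that $u$ takes a short step at some $p\in[1,2q+2]$ while $u'$ takes a long one. Then $u'$ takes short steps at $p-1$ and $p+1$. Applying (7) to all three short steps yields

$$
y_{u'}(p)\le y_0(p)+1<y_u(p),\qquad y_{u'}(p+1)\ge y_0(p+2)-1>y_u(p+1).
$$

This contradicts the fixed order in (6).

Hence, for some $p_0\in\{1,2\}$, all element arms take short steps at $p_0,p_0+2,\dots,p_0+2q$. By (6) and (7), the vector $y(p)=(y_1(p),\dots,y_{3q}(p))$ is flat at each of these passes.

*Step 4: extracting the cover.* Between two consecutive such passes, coordinate $u$ increases by $B_c+\mathbf 1\{u\in S_c\}$ for some $c$. Flatness at both ends implies that any two increments differ by at most $1$. Increments with different indices $c$ differ by at least $3$, so all coordinates use the same index.

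There are therefore indices $c_1,\dots,c_q$ with

$$
y(p_0+2q)=y(p_0)+\Big(\sum_{k=1}^qB_{c_k}\Big)\mathbf 1+\sum_{k=1}^q\mathbf 1_{S_{c_k}}.
$$

The vectors $y(p_0+2q)$ and $y(p_0)+(1+\sum_kB_{c_k})\mathbf 1$ are flat and have the same sum, so they are equal. Thus $\sum_k\mathbf 1_{S_{c_k}}=\mathbf 1$, and these triples form an exact cover. ∎

*Proof of Theorem 5.2.* Suppose a cover exists, and restrict the schedule of Lemma C.4 to $[1,T]$. Removing the earlier plays cannot lower any reward. We may assume $T>2m$.

For each active arm, sum Lemma C.1 over its rods contained in $[1,T]$. The predecessor of the first such rod starts at or before time $0$, and the last starts after $T-2m$. The arm therefore earns at least $\ell(T-2m)/(2m)$. Summing over the $N$ arms proves the first claim.

Suppose no cover exists, and take any sequence of length $T$. Repeatedly replace an active play whose tally exceeds $\ell$ by the idle arm. The replaced play earned zero, and no other reward decreases. We may thus assume that all active tallies are at most $\ell$.

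Append $m$ idle rounds and repeat the result with period $P=T+m$. The reward per period equals the value of the sequence. By Lemma C.5, every interval of $3Nm^2$ rounds contains a round that is defective for some arm. Averaging over cyclic shifts, there are at least $P/(3Nm^2)$ such rounds per period. Lemma C.2 now gives

$$
V\le\frac1{2m}\Big(N\ell P-\frac P{3N\ell m^3}\Big)\le(v-\gamma)P,
$$

where we used $N\ell=m+1\le2m$. ∎

### C.3 Proof of Theorem 5.3

**(1) implies (2).** Compute the indices of Section 4 as rationals in $[0,1]$ to accuracy $1/T$. This changes the bound (1) by $\mathcal O(1)$.

Deciding whether a given prefix extends to a sequence of length $T$ with at least a given total index is in $\mathsf{NP}$, when $T$ is written in unary. Binary search followed by prefix search computes an optimal continuation with polynomially many such queries. If $\mathsf{NP}\subseteq\mathsf{BPP}$, all queries of a run can be answered in polynomial time with total error probability at most $1/T$. Errors add at most $1$ to the expected regret.

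**(2) implies (3).** Take $\alpha=1/2$ and $C$ sufficiently large.

**(3) implies (1).** Given an X3C instance, build the instance of Theorem 5.2. Choose a polynomially bounded $T$ such that

$$
3m\le\gamma T/2,\qquad(mK)^CT^{1-\alpha}\le\gamma T/10.
$$

Simulate the learner, compute the value $V$ of its action sequence exactly, and accept if $V>(v-\gamma)(T+m)$.

If there is no cover, the procedure never accepts. If there is a cover, $\mathrm{OPT}_T$ exceeds the threshold by at least $\gamma T-3m\ge\gamma T/2$. The variable $\mathrm{OPT}_T-V$ is nonnegative and has mean at most $\gamma T/10$. By Markov's inequality, the procedure accepts with probability at least $4/5$.

The Bernoulli rewards can be simulated with polynomially many fair bits, up to total variation error $1/100$. Thus X3C belongs to $\mathsf{RP}\subseteq\mathsf{BPP}$. ∎

## D Proofs for Section 6: Coarsening

### D.1 Proof of Lemma 6.1

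**Arbitrary rewards.** Write the sequence as an array with $L$ rows and $m$ columns. Let $A_{p,i}(j)$ count the plays of arm $i$ among the first $j$ entries of row $p$, and set $A_{0,i}\equiv0$. The tally of arm $i$ at entry $(p,j)$ is

$$
A_{p,i}(j)+A_{p-1,i}(m)-A_{p-1,i}(j).
$$

Enumerate the row totals $(A_{p,i}(m))_{p,i}$. For each choice, run a dynamic program over columns with state $(A_{p,i}(j))_{p,i}$, requiring the final state to equal the chosen totals. The display determines the reward of each column. There are at most $(m+1)^{KL}$ choices of totals, as many states per column, and $K^L$ transitions per state. This proves the first claim.

**Congested rewards.** If $K<L$, use the preceding algorithm. If $m<L(L+1)$, use dynamic programming over the last $m-1$ actions. Both are exact and meet the time bound.

In the remaining case, set

$$
B=\Big\lfloor\frac m{L+1}\Big\rfloor\ge L,\qquad B'=\Big\lceil\frac mL\Big\rceil\le\Big(1+\frac4L\Big)B,\qquad Q=\Big\lceil\frac HB\Big\rceil=\mathcal O(L^2).
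$$

Consider tables of nonnegative integers $z_{i,b}$, for $i\in[K]$ and $b\in[Q]$, with $\sum_iz_{i,b}\le B$ for every $b$. Put $z_{i,b}=0$ for $b\le0$, and define

$$
\Phi_i(z)=\sum_{b=1}^Q\sum_{k=1}^{z_{i,b}}h_i\big(k+z_{i,b-1}+\dots+z_{i,b-L}\big),\qquad\Phi=\sum_i\Phi_i.
$$

Each argument of $h_i$ is at most $(L+1)B\le m$.

Cut an optimal sequence into blocks of length $B$, and let $z$ record its counts. The window of each play contains the preceding $L$ blocks, so its tally is at least the corresponding argument in $\Phi_i$. Monotonicity gives $\max_z\Phi(z)\ge\mathrm{OPT}_H$.

We maximize $\Phi$ by processing the arms one at a time, keeping the vector of block loads as the state. This takes $K(B+1)^{\mathcal O(Q)}$ operations.

From a maximizing table, delete the arm with the smallest $\Phi_i$. Since $K\ge L$, the remaining value is at least $(1-1/L)\mathrm{OPT}_H\ge\mathrm{OPT}_H-m$. Realize the table with blocks of length $B'$, filling all unused rounds with the deleted arm.

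Plays in blocks more than $L$ apart are now more than $LB'\ge m$ rounds apart. The tally of each retained play is therefore at most its argument in $\Phi_i$, and the sequence has value at least $\mathrm{OPT}_H-m$. Its length satisfies

$$
H\le QB'\le(1+4/L)H+m=H+5m.
$$

Truncating it to $H$ rounds loses at most $5m$. ∎

### D.2 Proof of Theorem 6.2

Let $L=\lceil11/\varepsilon\rceil$, $H=Lm$ and $n=\lceil L^2\ln(2mKL)\rceil$. For each cell $(i,c)$, repeat $n+1$ times a word of length $m$ containing exactly $c$ copies of arm $i$. This yields at least $n$ samples of every cell in $m^2K(n+1)$ rounds.

Estimate each mean from its first $n$ samples. By Hoeffding's inequality, all estimates are within $1/L$ of their means with probability at least $1-1/L$. For congested instances, replace each arm's estimates by their running minimum over $c$. This makes them nonincreasing and preserves the error bound.

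Apply Lemma 6.1 to the estimates, and repeat the resulting sequence until round $T$. Assume the estimates are accurate. The estimation error changes the value of any sequence of length $H$ by at most $m$, so the chosen sequence has true value at least $\mathrm{OPT}_H-8m$.

By Lemma 4.1, each repetition earns at least $\mathrm{OPT}_H-9m$, while the optimal sequence earns at most $\mathrm{OPT}_H+m$ in the same rounds. Accounting for exploration, the last partial repetition and the failure event,

$$
\mathrm{Reg}(T)\le m^2K(n+1)+H+\frac{10T}L+\frac TL.
$$

This is the claimed bound, and the running times follow from Lemma 6.1. ∎
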